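# A Short Convergence Proof for a Fractional Trust Region Method with Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of the global convergence theorem of Zhu, Ni, Zhang, and Yang for their quasi-Newton trust region method with a fractional model. If the objective is continuously differentiable, its values at the iterates are bounded below, and the Hessian approximations are bounded, then the reduced gradient norms have limit inferior zero. The steepest descent point is the exact minimizer specified in their definition. The model is treated as a quadratic evaluated at a rescaled step, and a one-sided inequality replaces all second-order expansions. No uniform bound on the horizontal vectors or on the inverse Hessian approximations is assumed.

## 1. Introduction

The problem under study is

$$\min_{x\in R^n} f(x)\quad\text{s.t.}\quad A^Tx=\mathbf b, \tag{1}$$

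where $f:R^n\to R$ is continuously differentiable and $A\in R^{n\times m}$ has full column rank.

Davidon's conic model is a quadratic composed with a collinear scaling (see [1]). Zhu, Ni, and Zeng extended it to a fractional model with three horizontal vectors (see [2]).

In [3], Zhu et al. applied this model to (1). Their main result, Theorem 8, states that the reduced gradients are not bounded away from zero, provided that $f$ is bounded below on the iterates, the gradients and Hessian approximations are bounded, and certain size and sign conditions hold. Its proof rests on an estimate of the predicted reduction that is stated without proof, by analogy with [2]. It then expands the model and the objective to second order. It also uses uniform bounds on the horizontal vectors and the inverse Hessian approximations [3, (83)], which are not among the hypotheses. In [4], Zhu et al. followed the same route for a conic method, assuming a bounded horizontal vector and a twice continuously differentiable objective.

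In this paper, everything is expressed through one scalar, the factor $\theta$ by which the model rescales the step. Since $3/8<\theta<3$, a single trial point gives the lower bound on the predicted reduction. Discarding the quadratic term then shows that the reduction ratio is asymptotically at least $1/\theta$. With the extra bounds used in [3], this already finishes the proof. One further argument removes those bounds. The sign conditions [3, (35)] and the bound on the gradients are never needed.

The outline of the proof, in which summable radii force the iterates to converge, is classical for quadratic models (see Powell [5] and Moré [6]; a recent account of the quadratic theory is [7]). Telescoping the radius together with the objective is borrowed from potential function analyses such as [8], and the view of the model as a rescaled quadratic is Davidon's. The contribution here is the one-sided treatment of $\theta$.

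Section 2 sets up the subproblem. Section 3 bounds the reduction predicted by the dogleg step. Section 4 recalls the algorithm and proves its convergence.

## 2. The Fractional Subproblem as a Rescaled Quadratic

Let the columns of $Z$ be an orthonormal basis of the null space of $A^T$. Feasible steps have the form $Zu$, and $\|Zu\|=\|u\|$ in the Euclidean norm. We work only with reduced quantities and drop the tildes of [3]. Thus $f_k=f(x_k)$, $g_k=Z^T\nabla f(x_k)$, and $B_k$ is a symmetric positive definite approximation of the reduced Hessian.

For horizontal vectors $a_k,b_k,c_k$, put

$$q_k(w)=g_k^Tw+\tfrac12w^TB_kw,\qquad \theta_k(u)=\frac{1+c_k^Tu}{(1-a_k^Tu)(1-b_k^Tu)}. \tag{2}$$

The subproblem [3, (18)–(19)] is then

$$\min\ \psi_k(u)=q_k(\theta_k(u)\,u)\quad\text{s.t.}\quad\|u\|\le\Delta_k. \tag{3}$$

The algorithm keeps $\|a_k\|,\|b_k\|,\|c_k\|\le\epsilon_1/\Delta_k$, where $0<\epsilon_1<1/3$. In the trust region each of the three factors of $\theta_k$ therefore lies in $(2/3,4/3)$, so

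$$\tfrac38<\theta_k(u)<3\qquad(\|u\|\le\Delta_k). \tag{4}$$

## 3. The Dogleg Step and Its Predicted Reduction

In this section $g_k\ne0$, and the index $k$ is omitted from the data of (3).

**Definition 1** (see [3]). Let $p=B^{-1}g$. The *Newton point* is $u_N=-\tau p$, where $\tau$ is a positive root of

$$\tau(1-\tau c^Tp)=(1+\tau a^Tp)(1+\tau b^Tp). \tag{5}$$

The *steepest descent point* $u_{cp}$ minimizes $\psi$ on the segment $\{-\tau g:0\le\tau\le\Delta/\|g\|\}$.

*Remark 2.* Finding $u_{cp}$ requires only one quadratic equation. Put $h(\tau)=\tau\theta(-\tau g)$. At a nonzero point $u=-\tau g$ of the segment,

$$\frac{\tau h'}{h}=1+\frac{c^Tu}{1+c^Tu}+\frac{a^Tu}{1-a^Tu}+\frac{b^Tu}{1-b^Tu}>1-\frac12-\frac14-\frac14=0 .$$

Since $\psi(-\tau g)=q(-h(\tau)g)$, the minimizer is the root of $h(\tau)=\|g\|^2/g^TBg$ if the segment contains one, and is the boundary point otherwise. The candidate list [3, (36), (42)] is meant to contain this root, but omits it when the leading coefficient of the quadratic [3, (29)] is positive. Throughout, $u_{cp}$ is the minimizer that [3, Definition 1] prescribes.

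**Algorithm 3** ([3, Algorithm 5]).

*Step 1.* Compute $u_N$. If $\|u_N\|\le\Delta$, return $u_k=u_N$.

*Step 2.* Compute $u_{cp}$. If $\|u_{cp}\|=\Delta$, return $u_k=u_{cp}$. Otherwise, return the point of least model value among $u_{cp}$ and the two points of norm $\Delta$ on the line through $u_{cp}$ and $u_N$.

Before either step, tests in [3] may *reset* the model by putting $b=c=0$ or $a=b=c=0$. The tests before Step 1 ensure that $u_N$ exists, and we use nothing else about them. From now on, $\theta_k(u_k)$ and $\psi_k(u_k)$ refer to the vectors in force when $u_k$ is returned. We write

$$\mathrm{Pred}_k=-\psi_k(u_k),\qquad d_k=-g_k^Tu_k .$$

**Theorem 4.** *If $B$ is positive definite and $\|a\|,\|b\|,\|c\|\le\epsilon_1/\Delta$, then the output of Algorithm 3 satisfies*

$$\frac3{16}\|g\|\min\Big\{\Delta,\frac{\|g\|}{3\|B\|}\Big\}\le \mathrm{Pred}_k\le\theta(u_k)\,d_k. \tag{6}$$

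*Proof.* The upper bound follows by discarding the nonnegative quadratic term of $q$.

For the lower bound, note that $\psi(u_k)\le\psi(u_{cp})$. In Step 2 this holds by construction. In Step 1, (5) gives $\theta(u_N)u_N=-B^{-1}g$, which is the global minimizer of $q$.

Let $t$ be the minimum in (6), and take $u=-tg/\|g\|$ and $s=t\,\theta(u)$. By (4), $3t/8\le s\le\|g\|/\|B\|$. Hence

$$\psi(u_{cp})\le\psi(u)\le-s\|g\|+\tfrac12s^2\|B\|\le-\tfrac12s\|g\|\le-\tfrac3{16}t\|g\|.\qquad\square$$

## 4. The Quasi-Newton Algorithm and Its Convergence

We first recall how [3] builds a new model after an accepted step $u=u_{k-1}$. Put $v=B_{k-1}u$. Powell's damped BFGS update [9] is

$$B_k=B_{k-1}-\frac{vv^T}{v^Tu}+\frac{zz^T}{z^Tu},\qquad z=\omega(g_k-g_{k-1})+(1-\omega)v, \tag{7}$$

where $\omega$ is the largest number in $(0,1]$ with $z^Tu\ge0.2\,v^Tu$. It preserves positive definiteness and gives $B_ku=z$. Write

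$$\alpha=g_{k-1}^Tu,\qquad\beta=v^Tu,\qquad\gamma=g_k^Tu,\qquad\zeta=z^Tu .$$

The horizontal vectors are sought in the form

$$a_k=\kappa_1g_{k-1},\qquad b_k=\kappa_2v,\qquad c_k=\kappa_3g_k. \tag{8}$$

The previous function value is interpolated by requiring $\theta_k(-u)=\eta$, where $\eta$ is the positive root of

$$\tfrac12\zeta\eta^2-\gamma\eta=f_{k-1}-f_k. \tag{9}$$

With $\chi=\gamma-\eta\zeta$, the chain rule gives $\nabla\psi_k(-u)-g_{k-1}=r_1g_{k-1}+r_2v+r_3g_k$, where

$$r_1=\eta^2\omega-1-\frac{\eta\chi\kappa_1}{1+\kappa_1\alpha},\qquad r_2=-\eta^2(1-\omega)-\frac{\eta\chi\kappa_2}{1+\kappa_2\beta}.$$

In [3], this residual is made orthogonal to a vector $\xi_1\perp g_{k-1},g_k$ and to a vector $\xi_2\perp z,g_k$. These conditions determine $\kappa_1,\kappa_2$ only if $\xi_1^Tv\ne0$ and $\xi_2^Tg_{k-1}\ne0$, and they then say that $r_1=r_2=0$. With $\xi_1$ and $\xi_2$ cancelled, the coefficients of [3, (68)–(73)] are therefore

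$$\kappa_1=\frac{-(1-\eta^2\omega)}{(1-\eta^2\omega)\alpha+\eta\chi},\qquad
\kappa_2=\frac{-\eta(1-\omega)}{\chi+\eta(1-\omega)\beta},\qquad
\kappa_3=\frac{1-\eta(1+\kappa_1\alpha)(1+\kappa_2\beta)}{\gamma}. \tag{10}$$

**Algorithm 5** ([3, Algorithm 7], with stopping tolerance zero).

*Step 0.* Fix $\epsilon_1\in(0,1/3)$, $0<\iota_1<\iota_2<1$, $0<\delta_1<1<\delta_2$, and $0<\Delta_2\le\Delta_{\max}$. From a feasible $x_0$ and $B_0=I$, take two quasi-Newton line search steps. Put $k=2$.

*Step 1.* Stop if $g_k=0$. Form $B_k$ by (7) and $a_k,b_k,c_k$ by (8) and (10), with two exceptions. If $\gamma=0$, use the conic choice [3, (76)–(77)], whose form will not matter. If $\gamma\neq0$ but $\kappa_1$ or $\kappa_2$ is undetermined, take all three vectors to be zero.

*Step 2.* Project each of $a_k,b_k,c_k$ onto the ball of radius $\epsilon_1/\Delta_k$ about the origin.

*Step 3.* Obtain $u_k$ from Algorithm 3, and put $\rho_k=(f_k-f(x_k+Zu_k))/\mathrm{Pred}_k$.

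*Step 4.* Put

$$\Delta_{k+1}=\begin{cases}\delta_1\Delta_k,&\text{if }\rho_k\le\iota_1,\\ \min\{\delta_2\Delta_k,\Delta_{\max}\},&\text{if }\rho_k\ge\iota_2\text{ and }\|u_k\|=\Delta_k,\\ \Delta_k,&\text{otherwise.}\end{cases}$$

*Step 5.* If $\rho_k\ge\iota_1$, accept the step: put $x_{k+1}=x_k+Zu_k$, increase $k$, and return to Step 1. Otherwise keep the point and the model, increase $k$, and return to Step 2.

The following theorem contains [3, Theorem 8].

**Theorem 6.** *Let $f$ be continuously differentiable, and suppose that Algorithm 5 does not stop. If $\{f_k\}$ is bounded below and $\|B_k\|\le M$ for all $k$, then*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

*Proof.* Suppose instead that $\|g_k\|\ge\epsilon>0$ for all $k$. Since $\Delta_k\le\Delta_{\max}$, (4) and (6) give

$$\sigma\Delta_k\le\mathrm{Pred}_k\le\theta_k(u_k)\,d_k\le3d_k,\qquad \sigma=\frac{3\epsilon}{16}\min\Big\{1,\frac{\epsilon}{3M\Delta_{\max}}\Big\}. \tag{11}$$

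*(i) The radii are summable.* An accepted step has $f_k-f_{k+1}\ge\iota_1\sigma\Delta_k$ and $\Delta_{k+1}\le\delta_2\Delta_k$. A rejected step has $f_{k+1}=f_k$ and $\Delta_{k+1}=\delta_1\Delta_k$. In both cases,

$$(1-\delta_1)\Delta_k\le(\Delta_k-\Delta_{k+1})+\frac{\delta_2}{\iota_1\sigma}(f_k-f_{k+1}).$$

The right side telescopes, so $\sum\Delta_k<\infty$. Hence $\Delta_k\to0$, the points $x_k$ converge, and $g_k\to g_*\ne0$.

*(ii) The ratio is controlled by $\theta$.* The mean value theorem, the continuity of $\nabla f$ at $\lim x_k$, and (11) give

$$f_k-f(x_k+Zu_k)=d_k+o(\Delta_k)=(1+o(1))\,d_k. \tag{12}$$

By (11) again, $\rho_k\ge(1+o(1))/\theta_k(u_k)$. It therefore suffices to prove

$$\limsup_{k\to\infty}\theta_k(u_k)\le1. \tag{13}$$

Indeed, (13) gives $\rho_k>\iota_1$, and so $\Delta_{k+1}\ge\Delta_k$, for all large $k$. This contradicts (i).

If $a_k,b_k,c_k$ are bounded, (13) is immediate from $u_k\to0$. This covers the case of finitely many accepted steps, since only Step 1 can lengthen these vectors.

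*(iii) Proof of (13) with infinitely many accepted steps.* We show that the distance from the scaled triple $P_k=\Delta_k(a_k,b_k,c_k)$ to the cone

$$K=\{(\mu g_*,\,0,\,-\nu g_*):\mu\ge\nu\ge0\}$$

tends to zero.

First let $k\to\infty$ through the indices at which Step 1 is executed. As $-\alpha=d_{k-1}\ge\sigma\Delta_{k-1}/3$, both $\|u\|/\alpha$ and $\Delta_k/\alpha$ are bounded. The vectors $v=B_{k-1}u$, $z=B_ku$, and $g_k-g_{k-1}$ tend to zero, so

$$\beta/\alpha\to0,\qquad\zeta/\alpha\to0,\qquad\gamma/\alpha\to1 .$$

In particular, $\gamma\ne0$ for large $k$. By (9) and (12), $\eta^2\zeta/(2|\alpha|)+\eta\gamma/\alpha\to1$. The first term is nonnegative, so $\eta$ is bounded. It follows that $\eta\to1$ and $\chi/\alpha\to1$. With $\lambda=(1-\omega)/(2-\omega)\in[0,1/2]$, the formulas (10) now give in turn

$$\kappa_1\alpha=-\lambda+o(1),\qquad\kappa_2\alpha=O(1),\qquad\kappa_3\gamma=\lambda+o(1).$$

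Thus Step 1 produces either $P_k=0$ or

$$P_k=\frac{\lambda\Delta_k}{|\alpha|}\,(g_*,0,-g_*)+o(1),$$

and in both cases $P_k$ is within $o(1)$ of $K$.

Until Step 1 is next executed, the scaled triple can change in only three ways: its components are projected onto the ball of radius $\epsilon_1$, it is reset, or it is multiplied by $\delta_1$. Each of these maps is nonexpansive and sends $K$ into $K$, so none increases the distance to $K$. Hence, as $k\to\infty$ through all indices, the vectors in force when $u_k$ is returned satisfy

$$\Delta_kb_k\to0,\qquad\Delta_k(a_k+c_k)=t_kg_*+o(1)\quad\text{with }t_k\ge0 .$$

By (11), $g_*^Tu_k=-d_k+o(\Delta_k)<0$ for large $k$. Therefore $b_k^Tu_k\to0$ and

$$1+c_k^Tu_k\le1-a_k^Tu_k+o(1).$$

Since $1-a_k^Tu_k>2/3$, (13) follows from (2). $\square$

*Remark 7.* Part (iii) serves only to remove the extra bounds [3, (83)]. If they are granted, the whole proof consists of Theorem 4 and parts (i) and (ii). Part (iii) can also be skipped whenever $\iota_1<1/3$, because (ii) and (4) give $\liminf\rho_k\ge1/3$. This includes the value $\iota_1=0.25$ used in the experiments of [3].

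## References

[1] W. C. Davidon, "Conic approximations and collinear scalings for optimizers," *SIAM Journal on Numerical Analysis*, vol. 17, no. 2, pp. 268–281, 1980.

[2] H. L. Zhu, Q. Ni, and M. L. Zeng, "A quasi-Newton trust region method based on a new fractional model," *Numerical Algebra, Control and Optimization*, vol. 5, no. 3, pp. 237–249, 2015.

[3] H. Zhu, Q. Ni, L. Zhang, and W. Yang, "A fractional trust region method for linear equality constrained optimization," *Discrete Dynamics in Nature and Society*, vol. 2016, 2016.

[4] H. Zhu, Q. Ni, and C. Dang, "A new alternating direction trust region method based on conic model for solving unconstrained optimization," arXiv:1812.01935, 2018.

[5] M. J. D. Powell, "Convergence properties of a class of minimization algorithms," in *Nonlinear Programming 2*, O. L. Mangasarian, R. R. Meyer, and S. M. Robinson, Eds., Academic Press, New York, 1975.

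[6] J. J. Moré, "Recent developments in algorithms and software for trust region methods," in *Mathematical Programming: The State of the Art*, A. Bachem, M. Grötschel, and B. Korte, Eds., Springer, Berlin, 1983.

[7] J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity," arXiv:2606.30202, 2026.

[8] R. Chen, M. Menickelly, and K. Scheinberg, "Stochastic optimization using a trust-region method and random models," *Mathematical Programming*, vol. 169, pp. 447–487, 2018.

[9] M. J. D. Powell, "A fast algorithm for nonlinearly constrained optimization calculations," in *Numerical Analysis*, G. A. Watson, Ed., vol. 630 of *Lecture Notes in Mathematics*, pp. 144–157, Springer, Berlin, 1978.
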